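\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title[Optimal rates for the bivariate fOU process]{Optimal rates for the bivariate fractional Ornstein--Uhlenbeck process up to full coherence}
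\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Starting from the multivariate fractional Ornstein--Uhlenbeck process of Dugo, Giorgio and Pigato, we ask how accurately its two correlation parameters can be estimated from a pair of components with known marginal laws and Hurst exponents $H_1\le H_2$. These parameters range over a closed ellipse. For $n+1$ equally spaced observations over any horizon $1\le T\le n$, we prove lower bounds on the whole ellipse, away from two points when $H_1=H_2$, and we construct one estimator that attains them up to constants. The rate is $n^{-1/2}$ in the interior, but it can be much faster on the boundary, where one noise drives both components. There, for $T=1$, the rate for the coherence is $n^{-2H_1-1}(\log n)^{2H_1+1/2}$. In the same situation two unknown, distinct mean reversion coefficients can be estimated at the optimal rate $n^{-H_1-1/2}(\log n)^{H_1+2}$, although neither can be estimated uniformly consistently from its own component. The logarithms are necessary. We obtain them from a quantitative unique continuation inequality.
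\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine the best possible rates of estimation for the correlation parameters of the bivariate fractional Ornstein--Uhlenbeck process (2fOU) introduced by Dugo, Giorgio and Pigato \cite{DGP}. Its components have Hurst exponents $H_1\le H_2$ and mean reversion coefficients $\alpha_1,\alpha_2$. They are linked by a correlation $\rho$ and a time asymmetry parameter $\eta$. Taking the marginal parameters as known, \cite{DGP} proposes two moment estimators. At a fixed sampling step, the first has rate $n^{-1/2}$ if $H=H_1+H_2<3/2$ and $n^{H-2}$ if $H>3/2$. The second needs a vanishing step and a growing horizon. It has rate $n^{-1/2}$ for $\rho$ if $H<3/2$ and the step vanishes fast enough, and it is consistent for $\eta$ if $H<1$.

One might expect $n^{-1/2}$ to be the limit of any improvement. We show that the limit depends on the position of $(\rho,\eta)$ in the ellipse of admissible values. A linear change of coordinates turns $(\rho,\eta)$ into a point $z$ of the closed unit disc, and $|z|^2$ is the coherence of the driving noises. For observations at times $kT/n$, $0\le k\le n$, with $1\le T\le n$, put
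\begin{equation}\label{eq:I}
I_p=\int_{\log n}^{n}\Big(1-|z|+\Big(1+\frac{T^2}{\la^2}\Big)\Big(\frac{\la}{n}\Big)^{2H_1+1}\Big)^{-p}d\la .
\end{equation}
We prove that, with known marginals, the optimal rates for $\rho$, $\eta$ and $|z|$ are
\begin{equation}\label{eq:rates}
r_\rho=I_2^{-1/2}+|\eta|\,I_1^{-1/2},\qquad
r_\eta=I_2^{-1/2}+|\rho|\,I_1^{-1/2},\qquad
r_{|z|}=I_2^{-1/2}.
\end{equation}
The bounds are uniform in $T$ and $z$. The one restriction is that, when $H_1=H_2$, the lower bound requires $z$ to stay away from $\pm1$. A single estimator, which uses no knowledge of $z$, attains all three rates.

For example, let $H_1<H_2$, $\eta=0$ and $|z|=1$. For $T=1$ the optimal rate for $\rho$ is $n^{-2H_1-1}(\log n)^{2H_1+1/2}$, which is faster than $1/n$. For $T=n$ and $H_1>3/4$ it is $n^{1-2H_1}(\log n)^{2H_1-3/2}$. At this point of the ellipse, the long memory that slows down the estimator of \cite{DGP} speeds up the optimal one.

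We also consider the mean reversion coefficients, whose estimation is singled out in \cite{DGP} as a weak step of the procedure. On a bounded window they cannot be recovered from the marginals. We show that, if $\alpha_1\neq\alpha_2$ and the Hurst exponents and volatilities are known, they can be recovered from the pair when the coherence tends to one. We find the optimal rate here too.

\emph{Related work:} The multivariate fractional Brownian motion (mfBm), its spectral representation and the admissible ellipse are studied in \cite{LPS,ACLP}. Estimators of $\rho$ and $\eta$ for the mfBm appear in \cite{AC,BYZ}, and a generalized method of moments for the Ornstein--Uhlenbeck case appears in \cite{DGP2}. The rates proved there are at best $n^{-1/2}$. We know of no published lower bound for $(\rho,\eta)$ in these fractional models, and of no published optimal rates near the boundary of the ellipse. Likelihood theory for scalar fractional models is developed in \cite{BF,CM,SSH}. The closest of these works is that of Sabel and Schmidt-Hieber \cite{SSH}, who compute the Fisher information for a Gaussian signal in independent noise. In our problem there is no observation noise, and aliasing takes its place. Faster rates caused by a degenerate noise are familiar for hypoelliptic diffusions \cite{DS}. There the relation between the components is local in time. Here it is not, and this produces the logarithms.

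We borrow several ideas. Lemma \ref{lem:uc} adapts the branch-cut argument for nonlocal operators, which Garc\'ia-Ferrero and R\"uland \cite{GR} made quantitative, building on earlier arguments such as that of Isakov. An exponential stability bound of the same nature for the truncated Hilbert transform is in \cite{APS}. Our estimator uses second differences as in \cite{AC}, filters concentrated on positive frequencies as in \cite{AG}, and spectral weights chosen through a pilot estimate as in \cite{SSH}.

\medskip

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on $H_1,H_2$, on the set $\mathcal Z$ below and, locally uniformly, on $\alpha_1,\alpha_2$. They never depend on $n$, $T$ or $z$. All statements are for $n$ larger than such a constant. We say that $V_n=O_\P(r_n)$ uniformly if $\lim_{M\to\infty}\limsup_n\sup\P(|V_n|>Mr_n)=0$, the supremum being over the indicated parameters.

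\medskip

\emph{Outline:} Section \ref{sec:model} describes the process in the frequency domain. Section \ref{sec:est} states the lower bounds and defines the estimators. Section \ref{sec:sum} is a summary. The proofs are in Section \ref{sec:proofs}, and the appendix recalls three standard tools.

\section{The 2fOU process and its coherence}\label{sec:model}

\subsection{Spectral representation}
Let $(B^1,B^2)$ be a mfBm with exponents $H_1,H_2$, unit variances at time $1$, and parameters $\rho$ and $\eta=\eta_{12}$, in the convention of \cite{DGP}. For $\alpha_j,\nu_j>0$, the 2fOU is
\[
Y^j_t=\nu_j\int_{-\infty}^te^{-\alpha_j(t-s)}dB^j_s,\qquad j=1,2.
\]
Put $\kappa_j^2=\Gamma(2H_j+1)\sin(\pi H_j)/(2\pi)$ and
\[
z=\frac{\Gamma(H+1)}{2\pi\kappa_1\kappa_2}\times
\begin{cases}\rho\sin(\pi H/2)+i\eta\cos(\pi H/2),&H\ne1,\\ \rho+i\pi\eta/2,&H=1.\end{cases}
\]
Thus $\rho$ and $\eta$ are known nonzero multiples of $\Re z$ and $\Im z$. By \cite{ACLP}, the mfBm exists if and only if $z$ lies in the closed unit disc $\D$, and it can then be written as
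\[
B^j_t=\kappa_j\int_\R\frac{e^{it\la}-1}{i\la}|\la|^{1/2-H_j}Z_j(d\la).
\]
Here $Z_j(-d\la)=\overline{Z_j(d\la)}$, and on $(0,\infty)$ the pair $(Z_1,Z_2)$ is a circular complex Gaussian white noise with
\[
\E|Z_j(d\la)|^2=d\la,\qquad \E\, Z_1(d\la)\overline{Z_2(d\la)}=z\,d\la .
\]
We write $Z_j(f)=\int f\,dZ_j$ and $\delta=1-|z|$. When $\delta=0$, one white noise drives both components.

\subsection{The observations}
We observe $Y_{k\Delta}$ for $0\le k\le n$, and we put $T=n\Delta$.

\begin{assumption}\label{ass}
We have $0<H_1\le H_2<1$ and $1\le T\le n$. The set $\mathcal Z\subset\D$ is compact, and $\pm1\notin\mathcal Z$ if $H_1=H_2$.
\end{assumption}

This assumption is in force throughout. After a change of time unit it covers any fixed horizon and any fixed step. If $H_1<H_2$ one may take $\mathcal Z=\D$.

Let $X^j_t=Y^j_{Tt}/(\nu_j\kappa_jT^{H_j})$, so that the data are $X_{k/n}$, $0\le k\le n$. Integration by parts gives $Y^j_t=\nu_j\alpha_j\int_0^\infty e^{-\alpha_js}(B^j_t-B^j_{t-s})ds$. After rescaling the noise we therefore have
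\begin{equation}\label{eq:X}
X^j_t=\int_\R e^{it\la}g_j(\la)Z_j(d\la),\qquad g_j(\la)=\frac{|\la|^{1/2-H_j}}{a_j+i\la},\qquad a_j=\alpha_jT.
\end{equation}
We set $L_n=\log n$, $\beta=2H_1+1$, $\gamma=H_2-H_1$ and
\[
N(\la)=(T^2+\la^2)\la^{2H_1-1}n^{-\beta},\qquad W(\la)=\delta+N\big((|\la|\vee L_n)\wedge n\big).
\]
Up to constants, $N(\la)$ is the power aliased onto the frequency $\la\le n$ in the rougher component, divided by the true power at $\la$. With this notation \eqref{eq:I} reads $I_p=\int_{L_n}^nW^{-p}$.

\section{Estimation of the correlation parameters}\label{sec:est}

In Sections \ref{sec:low} and \ref{sec:up} the parameters $H_j,\nu_j,\alpha_j$ are known, as in \cite{DGP}, and $\P_z$ is the law of the data.

\subsection{The lower bound}\label{sec:low}

\begin{theorem}\label{th:low}
Let $\vartheta$ be one of $\rho,\eta,|z|$, and let $r_\vartheta$ be as in \eqref{eq:rates}, both seen as functions of $z$. There is $c>0$ with the following property. For all large $n$, all $T\in[1,n]$ and all $z\in\mathcal Z$, there is $z'\in\D$ with $|z'-z|\lesssim n^{-1/2}$ and $r_\vartheta(z')\asymp r_\vartheta(z)$ such that every estimator $\hat\vartheta$ satisfies
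\[
\max_{y\in\{z,z'\}}\P_y\big(|\hat\vartheta-\vartheta(y)|\ge c\,r_\vartheta(y)\big)\ge\frac13 .
\]
\end{theorem}

The next proposition evaluates the rates in the main cases.

\begin{proposition}\label{prop:table}
Let $p\in\{1,2\}$. If $\delta$ is bounded away from $0$, then $I_p\asymp n$. If $T=1$, then $I_p\asymp n\big(\delta+(L_n/n)^\beta\big)^{1/\beta-p}$. If $\delta=0$, the orders are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
 & I_1^{-1/2} & I_2^{-1/2}\\ \hline
T\le L_n & n^{-H_1-1/2}L_n^{H_1} & n^{-2H_1-1}L_n^{2H_1+1/2}\\
T\ge L_n,\ H_1<3/4 & n^{-1/2}\Delta^{H_1} & n^{-1/2}\Delta^{2H_1+1/2}\\
T\ge L_n,\ H_1=3/4 & n^{-1/2}\Delta^{H_1} & n^{-1/2}\Delta^{2}\,(1+\log(T/L_n))^{-1/2}\\
T\ge L_n,\ H_1>3/4 & n^{-1/2}\Delta^{H_1} & n^{-1/2}\Delta^{2H_1+1/2}(L_n/T)^{2H_1-3/2}
\end{array}
\]
\end{proposition}

\subsection{A rate optimal estimator}\label{sec:up}
We start from a preliminary estimator.

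\begin{lemma}\label{lem:pilot}
There is a linear combination $\hat z_0$ of a bounded number of sample cross-covariances of second differences such that $\E_z|\hat z_0-z|^2\lesssim1/n$ for all $z\in\D$ and $T\in[1,n]$.
\end{lemma}

To improve on $\hat z_0$, we reconstruct the driving noises locally in time and frequency. Given $\sigma\ge2$, let $m=(s,\omega)$ range over $s\in[\frac14,\frac34]\cap\sigma^{-1}\Z$ and $\omega\in[2\sigma^2,n]\cap\sigma\Z$. Put $N_m=N(\omega)$ and
\[
\phi_m(\la)=c_\sigma\,\sigma^{-1/2}e^{is\la}e^{-(\la-\omega)^2/(2\sigma^2)}\mathbf 1_{|\la-\omega|\le\sigma^2},
\]
where $c_\sigma\asymp1$ is chosen so that $\int|\phi_m|^2=1$. The support of $\phi_m$ lies in $[\omega/2,3\omega/2]\subset(0,\pi n)$. For a polynomial $b$ of degree at most one, define the statistic
\begin{equation}\label{eq:filter}
\mathcal F^j_m[b]=\sum_{k=0}^n\psi_kX^j_{k/n},\qquad
\psi_k=\frac1{2\pi n}\int b(\la)\la^{H_j-1/2}\phi_m(\la)e^{-i\la k/n}d\la ,
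\end{equation}
and let $\xi^j_m=\mathcal F^j_m[a_j+i\la]$. The numbers $\E|\xi^j_m|^2$ do not depend on $z$. The cross-covariances of $X$ are real-linear in $z$, so
\[
\E_z\,\xi^1_m\overline{\xi^2_m}=z+\mathcal L_m(z)
\]
for a known real-linear map $\mathcal L_m:\mathbb C\to\mathbb C$.

\begin{definition}\label{def:est}
Take $\sigma^2=640L_n$. Let $N_*=\min_mN_m$ be attained at the frequency $\omega_*$, and let $G$ be the set of $m$ with $\omega\in[\omega_*/2,2\omega_*]$. Let $\hat d$ be the smallest integer power of $2$ that exceeds
\[
N_*+\min_{y\in\D}\frac1{|G|}\sum_{m\in G}|\xi^1_m-y\xi^2_m|^2 .
\]
For $p=1,2$, take weights $\pi_{p,m}$ proportional to $(\hat d+N_m)^{-p}$ with $\sum_m\pi_{p,m}=1$, and set
\[
M_p=1+\frac12\sum_{m}\sum_{j=1}^2\pi_{p,m}\big(|\xi^j_m|^2-\E|\xi^j_m|^2\big),\qquad
\hat z_p=\frac1{M_p}\sum_m\pi_{p,m}\big(\xi^1_m\overline{\xi^2_m}-\mathcal L_m(\hat z_{p-1})\big).
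\]
The estimator $\hat z$ has the argument of $\hat z_1$ and the modulus $1\wedge|\hat z_2|$. We denote by $\hat\rho,\hat\eta$ the corresponding values of $\rho,\eta$.
\end{definition}

Here and below, an undefined ratio or argument is given an arbitrary value.

\begin{theorem}\label{th:up}
Uniformly in $z\in\D$ and $T\in[1,n]$,
\[
\hat\rho-\rho=O_\P(r_\rho),\qquad\hat\eta-\eta=O_\P(r_\eta),\qquad|\hat z|-|z|=O_\P(r_{|z|}).
\]
\end{theorem}

\subsection{Estimating the mean reversion on a bounded window}
Now let $T=1$. The parameters $H_j,\nu_j$ are known and $\alpha=(\alpha_1,\alpha_2)$ is not. Given $\delta_n\in[0,1]$, put
\[
\eps_n=\delta_n+(L_n/n)^{\beta},\qquad\ell_n=1+|\log\eps_n|,
\]
and define
\[
r_{\alpha_1}=r_{\alpha_2}=\sqrt{\eps_n\ell_n^3},\qquad r_{\alpha_2-\alpha_1}=\sqrt{\eps_n\ell_n}.
\]

\begin{definition}\label{def:alpha}
Take $\sigma^2=128\ell_n$ and keep the indices $m$ with $\omega\le8\sigma^2$. Let $x^j_m=\mathcal F^j_m[i\la]$ and $y^j_m=\mathcal F^j_m[1]$. Let $(\hat c_1,\hat c_2,\hat c_3)$ be the complex least squares coefficients in the regression of $x^1_m$ on $(x^2_m,y^2_m,y^1_m)$. We set $\hat\alpha_1=-\Re\hat c_3$ and $\hat\alpha_2=\Re(\hat c_2/\hat c_1)$.
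\end{definition}

This estimator uses the number $\delta_n$, but not $z$.

\begin{theorem}\label{th:alpha}
Let $T=1$, let $\mathcal A$ be a compact subset of $\{\alpha\in(0,\infty)^2:\alpha_1\ne\alpha_2\}$, and let $\vartheta$ be one of $\alpha_1,\alpha_2,\alpha_2-\alpha_1$.
\begin{itemize}
\item[(i)] There is $c>0$ with the following property. For all large $n$, all $\alpha\in\mathcal A$ and all $z\in\mathcal Z$ with $1-|z|=\delta_n$, there is $\alpha'\in(0,\infty)^2$ with $|\alpha'-\alpha|\lesssim r_\vartheta$ such that every estimator, even one that knows $z$, satisfies
\[
\max_{y\in\{\alpha,\alpha'\}}\P_{z,y}\big(|\hat\vartheta-\vartheta(y)|\ge c\,r_\vartheta\big)\ge\frac13 .
\]
\item[(ii)] If $\delta_n\to0$, then $\vartheta(\hat\alpha)-\vartheta(\alpha)=O_\P(r_\vartheta)$, uniformly in $\alpha\in\mathcal A$ and in $z\in\D$ with $1-|z|\le\delta_n$.
\end{itemize}
\end{theorem}

For $\delta_n=0$ the optimal rate is thus $n^{-H_1-1/2}(\log n)^{H_1+2}$ for each $\alpha_j$, and $n^{-H_1-1/2}(\log n)^{H_1+1}$ for their difference. If $\delta_n$ does not tend to $0$, part (i) rules out locally uniformly consistent estimation. The case $z=0$ shows that the same is true when only one component is observed.

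\subsection{Comments}

\begin{remark}[The logarithms]
If the Fourier frequencies could be treated as independent, as in Whittle's approximation, one would expect the integral \eqref{eq:I} to start at $1$. For $T=1$ and $\delta=0$ this would give pure powers of $n$, which Theorem \ref{th:low} shows to be unattainable. Informally, the two components are related by a nonlocal operator, and the unobserved part of the path masks the frequencies below order $\log n$.
\end{remark}

\begin{remark}[Comparison with the moment estimator]
Take $\Delta=1$ and $(H_1,H_2)=(0.8,0.9)$, a pair used in the simulations of \cite{DGP}. The rate obtained there for $\rho$ is $n^{-0.3}$. The optimal rate is $n^{-0.5}$ at interior points, and $n^{-0.6}(\log n)^{0.1}$ at $z=\pm1$.
\end{remark}

\begin{remark}[The two excluded points]
The restriction on $\mathcal Z$ cannot simply be dropped. If $H_1=H_2$, $\alpha_1=\alpha_2$ and $z=\pm1$, then $X^1=\pm X^2$, and one observation identifies $z$.
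\end{remark}

\section{Summary and outlook}\label{sec:sum}

With known marginals and under Assumption \ref{ass}, the two integrals $I_1$ and $I_2$ measure how far the rates of \cite{DGP} can be improved. The first governs the argument of $z$ and the second its modulus. The mechanism behind the fast rates also makes distinct mean reversion coefficients estimable without a growing horizon.

Our results concern rates, not constants or limit laws. They require known Hurst exponents and exact observations, and rates faster than $n^{-1/2}$ occur only at or near full coherence. It remains to find out how much of this gain survives when the Hurst exponents are estimated, and what happens for more than two components.

\section{Proofs and technical results}\label{sec:proofs}

We have $-1\le\la N'(\la)/N(\la)\le3$. Hence $N(\la)\asymp N(\la')$ when $\la\asymp\la'$, and
\begin{equation}\label{eq:temp}
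W(\la)\le W(\la')(1+|\la-\la'|)^3,\qquad\la,\la'\in\R .
\end{equation}
Let $W_*=\min W$. For $\la\in[L_n,n]$, the interval $[\la/2,2\la]\cap[L_n,n]$ has length of order $\la$. Using this at $\la=n$ and at a minimiser of $W$ gives $I_p\gtrsim n$ and $I_p\gtrsim L_nW_*^{-p}$. Since $I_1^2\le nI_2$ and $I_{p+q}\le W_*^{-q}I_p$, we obtain
\begin{equation}\label{eq:Ifacts}
n\asymp I_0\lesssim I_1\lesssim I_2\lesssim I_1^2/L_n,\qquad I_3\lesssim I_2^{3/2},\qquad I_4\lesssim I_2^2/L_n,\qquad I_2^{-1/2}\lesssim W_* .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:table}]
The first claim follows from $n\lesssim I_p\le n\delta^{-p}$. We have $N(\la)\asymp(\la/n)^\beta$ for $\la\ge T$, and $N(\la)\asymp\Delta^\beta(\la/T)^{2H_1-1}$ for $\la\le T$. If $T\le L_n$, split the integral at $L_n\vee n\delta^{1/\beta}$. Since $p\beta>1$, this gives $I_p\asymp n(\delta+(L_n/n)^\beta)^{1/\beta-p}$. If $T\ge L_n$ and $\delta=0$, then
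\[
I_p\asymp T\Delta^{-p\beta}\Big(1+\int_{L_n/T}^1x^{-p(2H_1-1)}dx\Big).
\]
The table follows from these two formulas.
\end{proof}

\subsection{The covariance form}
For $\mu=(\mu_{jk})\in\R^{2(n+1)}$, let $F_j(\zeta)=\sum_{k=0}^n\mu_{jk}e^{i\zeta k/n}$. These functions are entire and $2\pi n$-periodic, and $F_j(-\la)=\overline{F_j(\la)}$ for real $\la$. On $(0,\infty)$ put
\[
u=g_1F_1,\qquad v=g_2F_2,\qquad w=v+zu .
\]
Norms and inner products are those of $L^2(0,\infty)$, with $\langle u,v\rangle=\int u\bar v$. By \eqref{eq:X}, the variance of $\sum\mu_{jk}X^j_{k/n}$ is $2Q$, where
\begin{equation}\label{eq:Q}
Q=Q_z(\mu)=\|u\|^2+\|v\|^2+2\Re\big(z\langle u,v\rangle\big)=\|w\|^2+(1-|z|^2)\|u\|^2 .
\end{equation}
With $U=\|u\|^2+\|v\|^2$ we have
\begin{equation}\label{eq:U}
\delta U\le Q\le2U,\qquad U\le3\|u\|^2+2Q .
\end{equation}
In this subsection and the next, $z\in\mathcal Z$. By compactness we can fix $\delta_0\in(0,1/4]$ such that
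\begin{equation}\label{eq:nondeg}
\delta\le\delta_0\quad\Longrightarrow\quad\gamma>0\ \text{ or }\ |\Im z|\ge\delta_0 .
\end{equation}

The first lemma says that aliasing keeps $Q$ nondegenerate.

\begin{lemma}\label{lem:alias}
We have $\int_0^\infty\big(\delta+N(\la\wedge n)\big)|u(\la)|^2d\la\lesssim Q$. In particular $Q$ is positive definite.
\end{lemma}

\begin{proof}
The term with $\delta$ is covered by \eqref{eq:U}. We have $|g_1|^2N\asymp n^{-\beta}$ on $(0,n]$, $N(n)\le2$, and $|g_1(\la)|^2\le\la^{-\beta}$ with $\beta>1$. By periodicity it is therefore enough to prove
\begin{equation}\label{eq:per}
n^{-\beta}\int_0^{2\pi n}|F_1|^2\lesssim Q .
\end{equation}
If $\delta>\delta_0$, this follows from $Q\ge\delta_0\int_{2\pi n}^{4\pi n}|u|^2$.

Let $\delta\le\delta_0$. Put $z_\la=z$ for $\la>0$ and $z_\la=\bar z$ for $\la<0$. Then
\[
2\|w\|^2=\int_\R|g_2|^2\,|F_2+fF_1|^2,\qquad f(\la)=z_\la|\la|^\gamma\frac{a_2+i\la}{a_1+i\la}.
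\]
For $x\in[0,2\pi n]$ and an integer $M$, let $\la_k=x+2\pi nMk$, $k=1,2,-1$. Since $a_j\le\alpha_jn$, the numbers $(2\pi nM)^{-\gamma}f(\la_k)$ tend to $z$, $2^\gamma z$, $\bar z$ as $M\to\infty$, uniformly in $x,n,T,z$. By \eqref{eq:nondeg}, two of these limits are at a distance bounded from below. So for a large fixed $M$,
\[
\sum_k|F_2(x)+f(\la_k)F_1(x)|^2\gtrsim n^{2\gamma}|F_1(x)|^2 .
\]
Also $|g_2(\la_k)|^2\asymp n^{-2H_2-1}$ and $F_j(\la_k)=F_j(x)$. Integrating in $x$ gives \eqref{eq:per}.

Finally, $Q=0$ forces $u=w=0$, and so $\mu=0$.
\end{proof}

Let $\Lambda(\la)=(\la/(1+\la))^{1-2H_2}$. This function is integrable near $0$ and bounded on $[1,\infty)$.

\begin{lemma}\label{lem:point}
Let $V=1$ or $V=W$. For $j=1,2$ and $\zeta=x+iy$,
\[
|F_j(\zeta)|^2\lesssim e^{4|y|}\,\frac{(T^2+x^2)(1+|x|)^{2H_j-1}}{V(x)}\int_0^\infty V|g_jF_j|^2 .
\]
In particular $|g_jF_j(\la)|^2\lesssim\Lambda(\la)V(\la)^{-1}\int_0^\infty V|g_jF_j|^2$ for $\la>0$.
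\end{lemma}

\begin{proof}
Take $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[0,1]$, and let $\chi(\zeta)=(2\pi)^{-1}\int\chi_0(t)e^{i\zeta t}dt$. Then $|\chi(\zeta)|\lesssim e^{2|y|}(1+|x|)^{-10}$ and $F_j(\zeta)=\int_\R\chi(\zeta-\la)F_j(\la)d\la$. By Cauchy--Schwarz,
\[
|F_j(\zeta)|^2\lesssim e^{4|y|}\int_\R\frac{(T^2+\la^2)|\la|^{2H_j-1}}{V(\la)(1+|x-\la|)^{20}}\,d\la\ \int_0^\infty V|g_jF_j|^2 .
\]
We conclude using \eqref{eq:temp}, $T\ge1$ and $2H_j-1\in(-1,1)$.
\end{proof}

The next inequality is the source of the logarithms. It says that if $v$ nearly cancels $zu$, then both are small at low frequencies.

\begin{lemma}\label{lem:uc}
There are $C>0$ and $\tau\in(0,1)$ such that, for $\delta\le\delta_0$, $K\ge1$ and $0<\la\le K$,
\[
|u(\la)|^2+|v(\la)|^2\le\Lambda(\la)\,e^{CK}Q^\tau U^{1-\tau}.
\]
\end{lemma}

\begin{proof}
We may assume $U=1$. Constants and powers of $K$ are absorbed into $e^{CK}$. Define the entire functions
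\[
P_1(\zeta)=T^{-2}(a_2+iK\zeta)F_1(K\zeta),\qquad P_2(\zeta)=T^{-2}K^{-\gamma}(a_1+iK\zeta)F_2(K\zeta).
\]
Lemma \ref{lem:point} with $V=1$ gives $|P_j|\le e^{CK}$ on $\Omega=\{|\zeta|<3\}$. Using principal branches, set
\[
G_+=P_2+z\zeta^\gamma P_1\ \text{ on }\Omega\setminus(-3,0],\qquad
G_-=P_2+\bar z(-\zeta)^\gamma P_1\ \text{ on }\Omega\setminus[0,3).
\]
For $x\in[1,2]$ and $\la=Kx$ we have $G_-(-x)=\overline{G_+(x)}$ and
\[
G_+(x)=T^{-2}K^{-\gamma}(a_1+i\la)(a_2+i\la)\la^{H_2-1/2}\,w(\la).
\]
So $\|G_+\|_{L^2[1,2]}=\|G_-\|_{L^2[-2,-1]}\le e^{CK}Q^{1/2}$. By Lemma \ref{lem:prop} there is $\tau_1>0$ such that both $|G_+|$ and $|G_-|$ are at most $e^{CK}Q^{\tau_1}$ on both segments $J_\pm=\pm i[1,2]$.

On $J_\pm$ we have
\[
G_+-G_-=(z-\bar ze^{\mp i\pi\gamma})\,\zeta^\gamma P_1 .
\]
If $\gamma>0$, the two coefficients are at distance $2|z|\sin\pi\gamma$ from each other. If $\gamma=0$, both equal $2i\Im z$. By \eqref{eq:nondeg}, one of them has modulus bounded from below. On the corresponding segment, $|P_1|$ and hence $|P_2|$ are at most $e^{CK}Q^{\tau_1}$. A second use of Lemma \ref{lem:prop}, now in the disc $\Omega$, gives $|P_j|\le e^{CK}Q^{\tau/2}$ on $[0,1]$ for some $\tau\in(0,1)$.

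Finally, $|a_j+i\la|\gtrsim T$. Hence $|g_jF_j(\la)|^2\lesssim K^2\la^{1-2H_j}|P_j(\la/K)|^2$, and $\la^{1-2H_j}\le2K\Lambda(\la)$ for $\la\le K$.
\end{proof}

\begin{lemma}\label{lem:key}
We have $\int_0^\infty W|u|^2\lesssim Q$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:alias}, we only need $N(L_n)\int_0^{L_n}|u|^2\lesssim Q$. If $H_1\le1/2$ and $T>L_n$, then $N\ge N(L_n)/2$ on $(0,L_n]$, and Lemma \ref{lem:alias} gives this too.

In the remaining cases, $N(L_n)\le2(L_n/n)^{2H_1-1}$ if $H_1>1/2$, and $N(L_n)\le2(L_n/n)^\beta$ if $T\le L_n$. In both, $N(L_n)\le n^{-c_0}$ for some $c_0>0$, and $N\ge N(L_n)/2$ on $[L_n,n]$. If $\delta>\delta_0$ we conclude by \eqref{eq:U}.

Let $\delta\le\delta_0$ and $Q=1$, and take $K=c_1L_n$ with a small fixed $c_1>0$. Then $N(\la\wedge n)\gtrsim N(L_n)$ for $\la\ge K$. Apply Lemma \ref{lem:uc} on $(0,K]$ and Lemma \ref{lem:alias} on $(K,\infty)$. Together with \eqref{eq:U}, this gives
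\[
U\lesssim n^{Cc_1}U^{1-\tau}+N(L_n)^{-1},
\]
where $C$ does not depend on $c_1$. Hence $U\lesssim n^{Cc_1/\tau}+N(L_n)^{-1}$. Choosing $c_1\le c_0\tau/C$ yields $U\lesssim N(L_n)^{-1}$.
\end{proof}

\subsection{Proofs of the lower bounds}
Fix a $Q$-orthonormal basis $(\mu_l)$ of $\R^{2(n+1)}$, and let $u_l,v_l$ be the corresponding functions. For a quadratic form $B$, let $\|B\|_{\HS}$ be the Frobenius norm of its symmetric matrix in this basis. We use two elementary facts.

First, for every real-linear $f:\R^{2(n+1)}\to\mathbb C$,
\begin{equation}\label{eq:sum}
\sum_l|f(\mu_l)|^2\le2\sup_{Q(\mu)=1}|f(\mu)|^2 .
\end{equation}
Second, if $x,y$ are real-linear maps from $\R^{2(n+1)}$ to $L^2(0,\infty)$ and $\|y(\mu)\|^2\le Q(\mu)$, then
\begin{equation}\label{eq:HS}
\big\|\Re\langle x,y\rangle\big\|_{\HS}^2\le\sum_{l,l'}\big(\Re\langle x(\mu_l),y(\mu_{l'})\rangle\big)^2\le\sum_l\|x(\mu_l)\|^2 .
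\end{equation}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $\mathcal K(\la,\la')=\sum_lu_l(\la)\overline{u_l(\la')}$. By \eqref{eq:sum} and Lemmas \ref{lem:point} and \ref{lem:key}, $\mathcal K(\la,\la)\lesssim\Lambda(\la)/W(\la)$. The form $\int_n^\infty|u|^2$ is at most $CQ$, so its trace and its squared norm $\|\cdot\|^2_{\HS}$ are $O(n)$. Moreover $\int_0^{L_n}\Lambda W^{-p}\lesssim\int_{L_n}^{2L_n}W^{-p}$, so that $\int_0^n\Lambda W^{-p}\lesssim I_p$. Therefore
\begin{equation}\label{eq:trace}
\sum_l\|u_l\|^2\lesssim I_1 .
\end{equation}

Apply Lemma \ref{lem:key} to the vectors $\sum_l\Re u_l(\la)\,\mu_l$ and $\sum_l\Im u_l(\la)\,\mu_l$. This gives
\[
\int_0^\infty|\mathcal K(\la,\la')|^2W(\la')d\la'\lesssim\mathcal K(\la,\la).
\]
Since $|\mathcal K|$ is symmetric and $t+t^{-1}\ge2$ for $t>0$,
\[
\sum_{l,l'}\Big|\int_0^nu_l\overline{u_{l'}}\Big|^2=\iint_{[0,n]^2}|\mathcal K|^2
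\le\iint_{[0,n]^2}|\mathcal K(\la,\la')|^2\frac{W(\la')}{W(\la)}
\lesssim\int_0^n\frac{\Lambda}{W^2}\lesssim I_2 .
\]
Thus the form $\|u\|^2$ has norm $\|\cdot\|_{\HS}$ of order at most $I_2^{1/2}$. By \eqref{eq:Q},
\[
Q_{z+d}-Q_z=2\Re\langle du,w\rangle-2\Re(d\bar z)\|u\|^2 .
\]
With \eqref{eq:HS} and \eqref{eq:trace} we arrive at
\begin{equation}\label{eq:metric}
\|Q_{z+d}-Q_z\|_{\HS}\lesssim|d|\,I_1^{1/2}+|\Re(d\bar z)|\,I_2^{1/2}.
\end{equation}

By Lemma \ref{lem:two}, it now suffices to find $z'=z+d\in\D$ for which the left side of \eqref{eq:metric} is at most $1/2$ and $|\vartheta(z')-\vartheta(z)|\gtrsim r_\vartheta(z)\asymp r_\vartheta(z')$. Let $c_1$ be a small constant.

If $|z|\le1/2$, all three rates are of order $n^{-1/2}$ near $z$. We take $|d|=c_1n^{-1/2}$, with $d$ real for $\rho$, imaginary for $\eta$, and radial for $|z|$.

If $|z|>1/2$, we consider
\[
z'=(1-c_1I_2^{-1/2})z\qquad\text{and}\qquad z'=e^{\pm it}z,\quad t=c_1I_1^{-1/2}.
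\]
For the rotations, $|d|\le t$ and $|\Re(d\bar z)|\le t^2/2$. So by \eqref{eq:Ifacts}, the right side of \eqref{eq:metric} is $O(c_1)$ for all three choices. The contraction changes $|z|$ by at least $c_1I_2^{-1/2}/2$, and changes $\Re z$ by $c_1|\Re z|I_2^{-1/2}$. One of the rotations changes $\Re z$ by at least $|\Im z|\sin t$. Since $I_1\lesssim I_2$ and $|\Re z|+|\Im z|\ge1/2$, the larger of these two changes is at least a constant times $r_\rho$. The argument for $\eta$ is the same.

It remains to compare the rates at $z$ and $z'$. In each case $\delta$ increases by at most $c_1I_2^{-1/2}\lesssim W_*$, so the orders of $I_1$ and $I_2$ are unchanged. Also $|d|\,I_1^{-1/2}\lesssim I_1^{-1}\lesssim I_2^{-1/2}$. Hence $r_\vartheta(z')\asymp r_\vartheta(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alpha}(i)]
Write $\eps=\eps_n$ and $\ell=\ell_n$. Since $W\ge\eps$, Lemma \ref{lem:key} and \eqref{eq:U} give $U\lesssim Q/\eps$. We claim that, for $q=1,2$,
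\begin{equation}\label{eq:Tq}
\mathcal T_q:=\int_0^\infty(1+\la)^{-2q}\sum_l\big(|u_l|^2+|v_l|^2\big)d\la\lesssim\eps^{-1}\ell^{1-2q}.
\end{equation}
By \eqref{eq:sum} and Lemma \ref{lem:point} with $V=1$, the sum is at most $C\Lambda/\eps$. This proves \eqref{eq:Tq} when $\eps$ is bounded from below. For small $\eps$ we use Lemma \ref{lem:uc} on $(0,K]$, with $K=c_1\ell\ge1$, and obtain
\[
\mathcal T_q\lesssim e^{CK}\eps^{\tau-1}+K^{1-2q}\eps^{-1}.
\]
This gives \eqref{eq:Tq} once $Cc_1\le\tau/2$.

For $0<t\le1$, let $\alpha'=\alpha+(t,0)$ if $q=1$, and $\alpha'=\alpha+(t,t)$ if $q=2$. Under $\alpha'$ the pair $(u,v)$ becomes $\big(f(1+h)u,\,fv\big)$, where
\begin{align*}
f&=1,& h&=\frac{-t}{\alpha_1+t+i\la}&&\text{if }q=1,\\
f&=\frac{\alpha_2+i\la}{\alpha_2+t+i\la},& h&=\frac{t(\alpha_1-\alpha_2)}{(\alpha_1+t+i\la)(\alpha_2+i\la)}&&\text{if }q=2.
\end{align*}
In both cases $|f|\le1$ and $|h|+1-|f|^2\lesssim t(1+\la)^{-q}$. Put $s=1-|z|^2$, and let $Q'$ be the covariance form under $\alpha'$. By \eqref{eq:Q},
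\[
Q'-Q=\int_0^\infty(|f|^2-1)\big(|w|^2+s|u|^2\big)+2\Re\int_0^\infty|f|^2hu\,\big(z\bar w+s\bar u\big)+\|fhu\|^2 .
\]
The first two integrals are sums of forms as in \eqref{eq:HS}, with $y=w$ or $y=su$, and with $|x|\lesssim t(1+\la)^{-q}(|u|+|v|)$. The last form is nonnegative, so its norm is at most its trace. Hence
\[
\|Q'-Q\|_{\HS}\lesssim t\,\mathcal T_q^{1/2}+t^2\mathcal T_q .
\]
This is at most $1/2$ for $t=c_2(\eps\ell^{2q-1})^{1/2}$ with $c_2$ small. We conclude by Lemma \ref{lem:two}, using $q=1$ for $\alpha_2-\alpha_1$ and $q=2$ for $\alpha_1$ and $\alpha_2$.
\end{proof}

\subsection{Proofs of the upper bounds}
From now on $z$ is any point of $\D$. For centred random variables $V_m$ and numbers $p_m>0$, we write $V\preceq p$ if
\[
\E\Big|\sum_mx_mV_m\Big|^2\lesssim\sum_m|x_m|^2p_m\qquad\text{for all complex }x_m .
\]
By Cauchy--Schwarz, this holds whenever $\sum_m\E|V_m|^2/p_m\lesssim1$.

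\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $\nabla^j_k=n^{H_j}(X^j_{(k+2)/n}-2X^j_{(k+1)/n}+X^j_{k/n})$. By \eqref{eq:X}, these two stationary sequences have the cross-spectral density
\[
|1-e^{ix}|^4\,S(x),\qquad S(x)=\sum_{y\in x+2\pi\Z}\frac{z_y|y|^{1-H}}{(\alpha_1\Delta+iy)(\alpha_2\Delta-iy)},\qquad 0<|x|\le\pi,
\]
with $z_y$ as in the proof of Lemma \ref{lem:alias}. Their spectral densities have the same form. All these densities are bounded uniformly in $\Delta\in[0,1]$, so $\nabla^j\preceq1$. The cross-covariances $C_h(\Delta,z)$, $h\in\Z$, defined by the displayed density, are continuous in $\Delta\in[0,1]$ and real-linear in $z$.

Suppose that $C_h(\Delta,z)=0$ for all $h$, with $z\ne0$. Then $S=0$. The terms with $y\ne x$ add up to a function that is analytic near $x=0$. So the term with $y=x$ extends analytically across $0$. This forces $H=1$, $z\in\R$ and $\Delta>0$. But then $\int_{-\pi}^\pi S=2\pi z/((\alpha_1+\alpha_2)\Delta)\ne0$, a contradiction.

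By compactness of $[0,1]\times\{|z|=1\}$, there is thus a fixed $h_0$ with $\sum_{|h|\le h_0}C_h(\Delta,z)^2\gtrsim|z|^2$. The unbiased sample versions of these $C_h$ have variance $O(1/n)$ by Lemma \ref{lem:var}. We take for $\hat z_0$ their least squares fit over $z\in\mathbb C$.
\end{proof}

\begin{lemma}\label{lem:bessel}
For every function $V\ge0$, $\int V\,|\sum_mx_m\phi_m|^2\lesssim\sum_m|x_m|^2\sup_{\operatorname{supp}\phi_m}V$.
\end{lemma}

\begin{proof}
Write $\sum_m x_m\phi_m=c_\sigma\sigma^{-1/2}\sum_\omega G_\omega P_\omega$, where $G_\omega$ is the truncated Gaussian factor and $P_\omega(\la)=\sum_sx_{(s,\omega)}e^{is\la}$. Since $\sum_\omega G_\omega\lesssim1$, the squared modulus is at most $C\sigma^{-1}\sum_\omega G_\omega|P_\omega|^2$. The function $P_\omega$ has period $2\pi\sigma$. Parseval's identity on each period gives $\int G_\omega|P_\omega|^2\lesssim\sigma\sum_s|x_{(s,\omega)}|^2$.
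\end{proof}

\begin{lemma}\label{lem:filter}
Let $b(\la)=b_0+b_1i\la$ with $|b_0|\lesssim T$ and $|b_1|\le1$. Then
\[
\mathcal F^j_m[b]=Z_j\Big(\frac{b\,\phi_m}{a_j+i\la}\Big)+A_m+R_m ,
\]
where $A\preceq N$, the $A_m$ are independent of the restriction of $(Z_1,Z_2)$ to $(-\pi n,\pi n)$, and $(\E|R_m|^2)^{1/2}\lesssim(T+\omega)^2e^{-\sigma^2/64}$.
\end{lemma}

\begin{proof}
Define $\psi_k$ by \eqref{eq:filter} for all $k\in\Z$. If $k/n\notin[0,1]$, then $d=|k/n-s|\ge1/4$. The integrand extends analytically to the rectangle $|\Re\la-\omega|\le\sigma^2$, $|\Im\la|\le\sigma^2/4$, where $|b(\la)\la^{H_j-1/2}|\lesssim(T+\omega)^2$. Move the path to the horizontal side on which $e^{-i\la(k/n-s)}$ is small. Apart from the factor $C(T+\omega)^2/n$, this side contributes at most $\sigma^2e^{\sigma^2/32-d\sigma^2/4}\le\sigma^2e^{-d\sigma^2/8}$. The two vertical pieces contribute at most $e^{-\sigma^2/4}/d$. Hence
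\[
|\psi_k|\lesssim\frac{(T+\omega)^2e^{-\sigma^2/64}}{n\,(1+|k|/n)},\qquad k\notin\{0,\dots,n\}.
\]

The autocovariance of a scalar fOU with exponent $H_j$ is $O(|t|^{2H_j-2})$ at infinity \cite[Theorem 2.3]{CKM}, and it decays exponentially if $H_j=1/2$. By scaling, $|\Cov(X^j_t,X^j_0)|\lesssim(1+|t|)^{2H_j-2}$ uniformly in $T\ge1$. By Young's convolution inequality,
\[
\iint_{\R^2}(1+|t|)^{-1}(1+|t'|)^{-1}(1+|t-t'|)^{2H_j-2}dt\,dt'<\infty .
\]
So $R_m=-\sum_{k\notin\{0,\dots,n\}}\psi_kX^j_{k/n}$ converges in $L^2(\P)$ and satisfies the stated bound.

The $\psi_k$ are the Fourier coefficients of the $2\pi n$-periodic extension $\Psi$ of $b\la^{H_j-1/2}\phi_m$. Therefore $\mathcal F^j_m[b]-R_m=Z_j(g_j\Psi)$. The part of this integral over $|\la|<\pi n$ is the first term in the statement. Call the rest $A_m$. It has the stated independence, and
\[
\E\Big|\sum_mx_mA_m\Big|^2=\int\Big|\sum_mx_m\phi_m\Big|^2|b|^2\la^{2H_j-1}\sum_{k\ne0}|g_j(\la+2\pi nk)|^2d\la .
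\]
On $(0,\pi n)$ the weight is at most $C(T^2+\la^2)\la^{2H_j-1}n^{-2H_j-1}\lesssim N(\la)$. Lemma \ref{lem:bessel} gives $A\preceq N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
There are $O(n)$ indices $m$, and $N_m\ge n^{-3}$. For $\sigma^2=640L_n$, the remainders in Lemma \ref{lem:filter} are $O(n^{-8})$ in $L^2(\P)$. Write $z=|z|\theta$ with $|\theta|=1$, and put $W_m=\delta+N_m$ and $D_m=\xi^1_m-\theta\xi^2_m$. On $(0,\infty)$ the noise $Z_1-\theta Z_2$ has intensity $2\delta$. Lemmas \ref{lem:bessel} and \ref{lem:filter} therefore give
\begin{equation}\label{eq:dom}
\big(\xi^j_m-Z_j(\phi_m)\big)_m\preceq N,\qquad\xi^j\preceq1+N,\qquad D\preceq W,\qquad|\mathcal L_m(y)|\lesssim N_m|y| .
\end{equation}
The last bound uses $\E Z_1(\phi_m)\overline{Z_2(\phi_m)}=z$ and the independence in Lemma \ref{lem:filter}. Each $\omega$ carries of order $\sigma$ indices, so $\sum_mW_m^{-p}\asymp I_p$.

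\emph{Step 1: deterministic weights.} Replace $\hat d$ by a deterministic number $d\asymp\delta+N_*$. Then $\pi_{p,m}\asymp W_m^{-p}/I_p$. By Lemma \ref{lem:var} and \eqref{eq:Ifacts},
\[
\Var M_p\lesssim(I_{2p}+I_{2p-2})/I_p^2\lesssim1/L_n ,
\]
so $M_p\to1$ in probability. By Definition \ref{def:est},
\begin{equation}\label{eq:err}
M_p\,\bar\theta(\hat z_p-z)=\Gamma_p-\E\Gamma_p-\bar\theta\sum_m\pi_{p,m}\mathcal L_m(\hat z_{p-1}-z),
\end{equation}
where $\Gamma_p=\sum_m\pi_{p,m}\big(\bar\theta\xi^1_m\overline{\xi^2_m}-\frac{|z|}2(|\xi^1_m|^2+|\xi^2_m|^2)\big)$. We have the identities
\[
\Re\Gamma_p=\frac12\sum_m\pi_{p,m}\big(\delta|\xi^1_m|^2+\delta|\xi^2_m|^2-|D_m|^2\big),\qquad
\Im\Gamma_p=\Im\sum_m\pi_{p,m}\bar\theta D_m\overline{\xi^2_m}.
\]
Since $\delta(1+N_m)\le W_m$, Lemma \ref{lem:var} and \eqref{eq:dom} yield
\[
\Var\Re\Gamma_p\lesssim I_{2p-2}/I_p^2,\qquad\Var\Im\Gamma_p\lesssim(I_{2p-1}+I_{2p-2})/I_p^2 .
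\]
The last term of \eqref{eq:err} is at most $C(I_{p-1}/I_p)|\hat z_{p-1}-z|$ in modulus.

For $p=1$, Lemma \ref{lem:pilot} and $n\lesssim I_1$ now give $\hat z_1-z=O_\P(I_1^{-1/2})$. For $p=2$, this bound and \eqref{eq:Ifacts} give
\[
\bar\theta\hat z_2=|z|+x+iy,\qquad x=O_\P(I_2^{-1/2}),\qquad y^2=O_\P\big((I_3+I_2)/I_2^2\big)=O_\P(I_2^{-1/2}),
\]
with $x,y$ real. If $|z|\ge1/2$, then $\big||\hat z_2|-|z|\big|\le|x|+y^2$. If $|z|<1/2$, then $I_3\lesssim I_2$, so that $y=O_\P(I_2^{-1/2})$. In both cases,
\begin{equation}\label{eq:two}
\hat z_1-z=O_\P(I_1^{-1/2}),\qquad|\hat z_2|-|z|=O_\P(I_2^{-1/2}).
\end{equation}

\emph{Step 2: estimated weights.} On $(0,\infty)$ write $Z_1=zZ_2+(1-|z|^2)^{1/2}Z'$, with a standard noise $Z'$ independent of $Z_2$. Since $|G|\gtrsim L_n$, Lemmas \ref{lem:bessel} and \ref{lem:var} show that the empirical Gram matrix of $(Z_2(\phi_m),Z'(\phi_m))_{m\in G}$ tends to the identity in probability. Hence
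\[
\min_{y\in\D}\frac1{|G|}\sum_{m\in G}|Z_1(\phi_m)-yZ_2(\phi_m)|^2=(1-|z|^2)(1+o_\P(1)).
\]
On $G$ we have $N_m\asymp N_*$. By \eqref{eq:dom} and Minkowski's inequality, replacing $Z_j(\phi_m)$ by $\xi^j_m$ changes the square root of this minimum by $O_\P(N_*^{1/2})$. So $\hat d/(\delta+N_*)$ and its inverse are both $O_\P(1)$. Outside an event of arbitrarily small probability, $\hat d$ is thus one of a bounded number of deterministic powers of $2$, all comparable to $\delta+N_*$. A union bound extends \eqref{eq:two} to the estimated weights.

\emph{Step 3: the coordinates.} Let $h=\hat z-z$. By \eqref{eq:two}, $h=O_\P(I_1^{-1/2})$ and $|\hat z|-|z|=O_\P(I_2^{-1/2})$. If $|\Im z|\ge1/4$ or $\delta\ge1/4$, then $r_\rho\gtrsim I_1^{-1/2}$, and the claim for $\rho$ follows. Otherwise $|\Re z|\ge1/2$, and we use
\[
2\Re z\,\Re h=|\hat z|^2-|z|^2-|h|^2-2\Im z\,\Im h
\]
together with $I_1^{-1}\lesssim I_2^{-1/2}$. For $\eta$, exchange real and imaginary parts.
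\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alpha}(ii)]
Write $\eps=\eps_n$ and $K=\sigma^2=128\ell_n$. Then $K\to\infty$, $K\lesssim L_n$, and $K^k\eps\to0$ for every $k$. The number of indices $m$ is of order $K$. For each of them $N_m\lesssim\eps$, and the remainders in Lemma \ref{lem:filter} are $O(K^2\eps^2)$ in $L^2(\P)$.

We have $\xi^j_m=x^j_m+\alpha_jy^j_m$. With $D_m=\xi^1_m-z\xi^2_m$, this gives
\begin{equation}\label{eq:reg}
x^1_m=z\,x^2_m+z\alpha_2\,y^2_m-\alpha_1\,y^1_m+D_m,\qquad D\preceq\eps .
\end{equation}
The regressors are nearly collinear, so we analyse the regression in the basis
\[
\Phi_{0,m}=x^2_m+\alpha_2y^2_m,\qquad\Phi_{1,m}=Ky^2_m,\qquad\Phi_{2,m}=\frac{K^2(y^1_m-zy^2_m)}{z(\alpha_2-\alpha_1)} .
\]
By Lemma \ref{lem:filter}, $\Phi_{q,m}=Z_2(h_q\phi_m)+O(K^2\sqrt\eps)$ in $L^2(\P)$, where
\[
h_0=1,\qquad h_1=\frac K{\alpha_2+i\la},\qquad h_2=\frac{K^2}{(\alpha_1+i\la)(\alpha_2+i\la)} .
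\]
The supports of the $\phi_m$ lie in $[K,9K]$, and $h_q(Kt)\to(it)^{-q}$ uniformly on $[1,9]$. In particular $\Phi_q\preceq1$.

In the variable $t=\la/K$, the average over $m$ of the measures $|\phi_m|^2d\la$ converges weakly to the uniform law on $[2,8]$. By Lemma \ref{lem:var}, the average of $\Phi_{q,m}\overline{\Phi_{q',m}}$ has variance $O(1/K)$. It therefore converges in probability to
\[
\frac16\int_2^8(it)^{-q}\,\overline{(it)^{-q'}}\,dt,\qquad q,q'\in\{0,1,2\}.
\]
This matrix is positive definite, because $1,t^{-1},t^{-2}$ are linearly independent.

The variable $Z_2(h_q\phi_m)$ is independent of $(Z_1-zZ_2)(\phi_m)$ and of the aliasing terms in $D_m$. Hence $|\E D_m\overline{\Phi_{q,m}}|\lesssim K^2\eps=o(\sqrt{\eps/K})$. By Lemma \ref{lem:var}, the average of $D_m\overline{\Phi_{q,m}}$ has variance $O(\eps/K)$. It follows that the least squares errors $e_0,e_1,e_2$ in the basis $(\Phi_q)$ are $O_\P(\sqrt{\eps/K})$.

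Put $e_3=K^2e_2/(z(\alpha_2-\alpha_1))=O_\P(\sqrt{\eps K^3})$. Returning to the coefficients in \eqref{eq:reg}, we find
\[
\hat c_1=z+e_0,\qquad\hat c_2=\alpha_2(z+e_0)+Ke_1-ze_3,\qquad\hat c_3=-\alpha_1+e_3 .
\]
Thus $\hat\alpha_1-\alpha_1=-\Re e_3$, and
\[
(\hat\alpha_2-\hat\alpha_1)-(\alpha_2-\alpha_1)=\Re\frac{Ke_1+e_0e_3}{z+e_0}=O_\P(\sqrt{\eps K}).
\]
Adding these two errors gives the bound for $\hat\alpha_2$. All the estimates are uniform in $\alpha\in\mathcal A$ and $1-|z|\le\delta_n$.
\end{proof}

\appendix

\section{Three standard tools}

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let $\Omega$ be an open disc, possibly slit along a radius. Let $J\subset\Omega$ be a closed segment and $E\subset\Omega$ a compact set. There are $C>0$ and $\tau\in(0,1)$ such that every holomorphic $G$ with $|G|\le M$ on $\Omega$ satisfies $\sup_E|G|\le CM^{1-\tau}\|G\|_{L^2(J)}^\tau$.
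\end{lemma}

\begin{proof}
Take $M=1$. Cauchy's estimate bounds $G'$ on $J$, so $\sup_J|G|^3\le C\|G\|^2_{L^2(J)}$. The two-constants theorem \cite[Section 4.3]{Ran} states that $|G(\zeta)|\le(\sup_J|G|)^{h(\zeta)}$, where $h$ is the harmonic measure of $J$ in $\Omega\setminus J$, extended by $1$ on $J$. This function is continuous and positive in $\Omega$, hence bounded from below on $E$.
\end{proof}

\begin{lemma}[Le Cam's two-point bound]\label{lem:two}
Let $\P,\P'$ be centred Gaussian laws with covariance forms $2Q,2Q'$. Suppose that $Q$ is positive definite and that $\|Q'-Q\|_{\HS}\le1/2$ in a $Q$-orthonormal basis. If a parameter takes values at distance $2r$ under the two laws, then under one of them any estimator errs by at least $r$ with probability at least $3/8$.
\end{lemma}

\begin{proof}
Let $x_l$ be the eigenvalues of $Q'-Q$ relative to $Q$. The Kullback--Leibler divergence is $\frac12\sum(x_l-\log(1+x_l))\le\frac12\sum x_l^2\le\frac18$. By Pinsker's inequality the total variation distance is at most $1/4$. So the two error probabilities of any test add up to at least $3/4$.
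\end{proof}

\begin{lemma}[Gaussian bilinear forms]\label{lem:var}
Let $V_m,V_m'$ be finitely many centred complex random variables whose real and imaginary parts are jointly Gaussian. If $V\preceq p$ and $V'\preceq p'$, then $\Var\big(\sum_mb_mV_m\overline{V'_m}\big)\lesssim\sum_m|b_m|^2p_mp'_m$.
\end{lemma}

\begin{proof}
The real and imaginary parts of $V_m/\sqrt{p_m}$ and $V'_m/\sqrt{p'_m}$ form a Gaussian vector $x$ whose covariance $\Sigma$ has bounded operator norm. The real and imaginary parts of the sum have the form $x^\top Bx$, with $B$ symmetric and $\operatorname{tr}B^2\lesssim\sum|b_m|^2p_mp_m'$. Finally, $\Var(x^\top Bx)=2\operatorname{tr}\big((B\Sigma)^2\big)\le2\|\Sigma\|^2\operatorname{tr}B^2$.
\end{proof}

\end{document}
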